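\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[textheight=8.5in,textwidth=6.5in]{geometry}
\usepackage{hyperref}
\usepackage[noend,linesnumbered,ruled]{algorithm2e}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\Otil}{\tilde{O}}
\newcommand{\lb}{\bar{\ell}}
\newcommand{\fro}{\textnormal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sch}[1]{\langle #1\rangle}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\cols}{cols}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\real}{real}
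\DeclareMathOperator{\imag}{imag}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}\newcommand{\mE}{\mathbf{E}}\newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}}\newcommand{\mH}{\mathbf{H}}\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}\newcommand{\mL}{\mathbf{L}}\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}\newcommand{\mO}{\mathbf{O}}\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}\newcommand{\mR}{\mathbf{R}}\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}\newcommand{\mU}{\mathbf{U}}\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}\newcommand{\mX}{\mathbf{X}}\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}\newcommand{\mPi}{\mathbf{\Pi}}\newcommand{\mLam}{\mathbf{\Lambda}}
\newcommand{\vv}{\mathbf{v}}

\title{Symmetric Factorizations of Hankel Matrices\\ with Few Columns in Near-Linear Time}
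\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghadiri (FOCS 2023) computed implicit factorizations $\mB\mB^*-\mC\mC^*$, with $O(n\log n)$ columns, of a real $n\times n$ Hankel matrix with $\ell$-bit entries in time $\Otil(n\ell)$, and of its inverse in time $\Otil(n^{\omega/2}\ell)$ when the condition number is at most $2^\ell$. He conjectured that $\mC$ can be omitted in both results if the matrix is positive definite.

We give a deterministic algorithm that runs in $\Otil(n\ell)$ bit operations in both settings, with or without definiteness. Given an $\ell$-bit tolerance $\epsilon$, it achieves operator norm error $(1+\gamma)\epsilon$, at a cost polylogarithmic in $1/\gamma$. Neither $\mB$ nor $\mC$ has more columns than it must have in any factorization with error $\epsilon$. In particular, $\mC$ is empty for positive semidefinite input. This proves both conjectures over the reals, with numbers of $O(\ell+\log n)$ bits, and with a near-linear running time for the second. The results extend to Hermitian block Hankel and block Toeplitz-plus-Hankel matrices with $m\times m$ blocks of size $s$, in time $\Otil(ms^\omega\ell)$.
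\end{abstract}

\section{Introduction}

A symmetric factorization $\mM=\mB\mB^*-\mC\mC^*$ writes a Hermitian form as a sum of squares minus a sum of squares. The Cholesky factorization and the truncated eigendecomposition are the standard examples. Much of the information in such a factorization lies in the number of columns. If $\mC$ has no columns, the factorization certifies that $\mM$ is positive semidefinite. If both factors have as few columns as the tolerance permits, it gives the numerical rank and inertia of $\mM$, and a good low-rank approximation.

An $n\times n$ Hankel matrix is specified by $2n-1$ numbers, so one can hope to factor it in time nearly linear in $n$. The factors must then be returned implicitly, as operators that can be applied quickly. The dependence on the number of bits $\ell$ matters as much as the dependence on $n$. Real positive definite Hankel matrices have condition number exponential in $n$ \cite{Bec00}, and the block Hankel matrices inside the sparse linear system solver of Peng and Vempala \cite{PV21} are handled with polynomially many bits. We therefore count bit operations, and we ask for a running time nearly linear in $n\ell$.

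This problem was studied by Ghadiri \cite{Gha23}. He found factors with $O(n\log n)$ columns and error $2^{-\ell}$ in time $\Otil(n\ell)$ for a real Hankel matrix. For the inverse of a Hankel matrix with condition number at most $2^\ell$, his running time is $\Otil(n^{\omega/2}\ell)$, where $\omega$ is the matrix multiplication exponent. His construction produces a negative part even for positive definite input, and he conjectured that in this case a factorization $\mB\mB^*$ can be found within the same two time bounds. We strengthen his theorems in three ways (see Table~\ref{tab:compare}).

\begin{enumerate}
\item Given a tolerance $\epsilon$, our $\mB$ has at most one column for each eigenvalue above $\epsilon$, and our $\mC$ has at most one for each eigenvalue below $-\epsilon$. No factorization with error $\epsilon$ has fewer. Our error is $(1+\gamma)\epsilon$, where $\gamma$ can be inverse polynomial in $n$. The Hankel matrix may be indefinite or singular.

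\item Under the same condition number assumption as in \cite{Gha23}, the inverse is factored with the same guarantees in time $\Otil(n\ell)$. The positive definite cases of these two results are Ghadiri's two conjectures over the reals.

\item The algorithm is deterministic, and it handles Hermitian block Hankel matrices with $m\times m$ blocks of size $s$ in time $\Otil(ms^\omega\ell)$. Up to logarithmic factors, this is the cost of $m$ products of blocks.
\end{enumerate}

\begin{table}[t]
\caption{Factorizations with Frobenius error below $2^{-\ell}$ for a real $n\times n$ Hankel matrix $\mH$ with $\ell$-bit entries. The last column assumes $\kappa(\mH)\le2^\ell$. The numbers of positive and negative eigenvalues of $\mH$ are $n_+$ and $n_-$.}
\label{tab:compare}
\centering
\small
\begin{tabular}{|l|c|c|c|c|}
\hline
& Columns of $\mB$ & Columns of $\mC$ & Time for $\mH$ & Time for $\mH^{-1}$\\
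\hline
Proved in \cite{Gha23} & $O(n\log n)$ & $O(n\log n)$ & $\Otil(n\ell)$ & $\Otil(n^{\omega/2}\ell)$\\
\hline
Conjectured there for $\mH\succ0$ & $\Otil(n)$ & $0$ & $\Otil(n\ell)$ & $\Otil(n^{\omega/2}\ell)$\\
\hline
This paper & at most $n_+$ & at most $n_-$ & $\Otil(n\ell)$ & $\Otil(n\ell)$\\
\hline
\end{tabular}
\end{table}

\paragraph{Outline.} Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:results} states the results, and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:elim} develops the elimination routine used in all later steps. Section~\ref{sec:key} proves a determinant inequality that turns this routine into a method for selecting columns. Sections~\ref{sec:hankel} and~\ref{sec:inverse} treat Hankel matrices and their inverses, and Section~\ref{sec:conclusion} discusses what is left open.

\subsection{Notation and Preliminaries}
\label{sec:prelim}

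A number has \emph{bit complexity} $p$ if its real and imaginary parts are integer multiples of $2^{-p}$ with absolute value at most $2^p$. A matrix has bit complexity $p$ if its entries do. Time means bit operations. We let $\omega\ge2$ be any constant such that two $k\times k$ matrices with bit complexity $p$ can be multiplied exactly in time $k^\omega p\log^{O(1)}(2kp)$. Every constant larger than the matrix multiplication exponent qualifies. We use that $p$-bit integers can be multiplied, and that square roots and elementary functions can be evaluated to $p$ bits, in time $p\log^{O(1)}p$ \cite{SS71,Bre76}.

The operator and Frobenius norms are $\norm{\cdot}$ and $\norm{\cdot}_\fro$, and $\kappa(\mM)=\norm{\mM}\norm{\mM^{-1}}$. The phrase ``within $\delta$'' refers to the operator norm. We write $[n]=\{1,\ldots,n\}$, and $\mM_{[k]}$ is the leading $k\times k$ submatrix of $\mM$. The number of columns of $\mB$ is $\cols(\mB)$. It may be zero, in which case $\mB\mB^*=0$.

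Throughout, $n=ms$, and $n\times n$ matrices are viewed as $m\times m$ arrays of $s\times s$ blocks. A matrix is \emph{block Hankel} if its $(j,k)$ block depends only on $j+k$, and \emph{block Toeplitz} if that block depends only on $j-k$. It is \emph{block Toeplitz-plus-Hankel with bit complexity $\ell$} if it is given as the sum of one matrix of each kind, both with bit complexity $\ell\ge1$. Either summand may be zero. Ordinary Hankel matrices are the case $s=1$.

The parameter $\gamma\le1$ is a power of two, and we set
\[
\lb=\ell+\lceil\log_2(2n/\gamma)\rceil .
\]
The notation $\Otil$ hides factors polylogarithmic in $n$, $\ell$, $1/\gamma$, and any precision parameter that appears in the bound. In particular, $\lb=\Otil(\ell)$.

\begin{definition}[Representation]
\label{def:rep}
A \emph{representation with bit complexity $b$} of a matrix $\mB$ with $n$ rows and $\norm{\mB}\le2^b$ is a list of $\Otil(ms^2)$ numbers with bit complexity $b$ that determines $\mB$ and supports the following operations. For $q\ge b$ and a matrix $\mZ$ of matching size with bit complexity $q$, the product $\mB\mZ$ or $\mB^*\mZ$ can be computed to within $2^{-q}$. This takes time $\Otil(ms^2q)$ if $\mZ$ is a vector, and time $\Otil(ms^\omega q)$ if $\mZ$ has $s$ columns.
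\end{definition}

Our factors are sets of columns of one product, which consists of a sine transform and $O(\log n)$ structured matrices; see \eqref{eq:W}.

For Hermitian $\mM$ and $\epsilon\ge0$, let $\nu_+(\mM,\epsilon)$ be the number of eigenvalues greater than $\epsilon$, and let $\nu_-(\mM,\epsilon)=\nu_+(-\mM,\epsilon)$. These numbers are the benchmark for the size of a factorization.

\begin{fact}
\label{fact:lower}
If $\norm{\mM-(\mB\mB^*-\mC\mC^*)}\le\epsilon$, then $\cols(\mB)\ge\nu_+(\mM,\epsilon)$ and $\cols(\mC)\ge\nu_-(\mM,\epsilon)$.
\end{fact}

Indeed, $\vv^*\mM\vv\le\epsilon\norm{\vv}^2$ on the kernel of $\mB^*$, so the first bound follows from the Courant--Fischer theorem. The second is the first applied to $-\mM$.

\section{Results}
\label{sec:results}

Our main theorem meets both bounds of Fact~\ref{fact:lower} at the price of a factor $1+\gamma$ in the error. It makes no assumption on definiteness, rank, or leading minors.

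\begin{theorem}
\label{thm:main}
Let $\mH$ be a Hermitian block Toeplitz-plus-Hankel matrix with bit complexity $\ell$, let $\epsilon>0$ have bit complexity $\ell$, and let $\gamma\le1$ be a power of two. A deterministic algorithm computes, in time $\Otil(ms^\omega\ell)$, representations with bit complexity $O(\lb)$ of matrices $\mB$ and $\mC$ such that
\[
\norm{\mH-(\mB\mB^*-\mC\mC^*)}\le(1+\gamma)\epsilon,\qquad
\cols(\mB)\le\nu_+(\mH,\epsilon),\qquad
\cols(\mC)\le\nu_-(\mH,\epsilon).
\]
If $\mH$ is real, then so are $\mB$ and $\mC$.
\end{theorem}

The same bounds hold for the inverse.

\begin{theorem}
\label{thm:inverse}
Let $\mH,\epsilon,\gamma$ be as in Theorem~\ref{thm:main}, and suppose that $\kappa(\mH)\le2^\ell$. A deterministic algorithm computes, in time $\Otil(ms^\omega\ell)$, representations with bit complexity $O(\lb)$ of matrices $\mB$ and $\mC$ such that
\[
\norm{\mH^{-1}-(\mB\mB^*-\mC\mC^*)}\le(1+\gamma)\epsilon,\qquad
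\cols(\mB)\le\nu_+(\mH^{-1},\epsilon),\qquad
\cols(\mC)\le\nu_-(\mH^{-1},\epsilon).
\]
If $\mH$ is real, then so are $\mB$ and $\mC$.
\end{theorem}

A small tolerance gives a statement in the form used in \cite{Gha23}.

\begin{corollary}
\label{cor:conj}
Let $\mH$ be as in Theorem~\ref{thm:main}. Let $\mM=\mH$, or suppose that $\kappa(\mH)\le2^\ell$ and let $\mM=\mH^{-1}$. In deterministic time $\Otil(ms^\omega\ell)$ one can compute representations with bit complexity $O(\ell+\log n)$ of $\mB$ and $\mC$ such that
\[
\norm{\mM-(\mB\mB^*-\mC\mC^*)}_\fro<2^{-\ell},\qquad
\cols(\mB)\le\nu_+(\mH,0),\qquad \cols(\mC)\le\nu_-(\mH,0).
\]
In particular, if $\mH\succeq0$, then $\norm{\mM-\mB\mB^*}_\fro<2^{-\ell}$ and $\cols(\mB)\le\rank(\mH)$.
\end{corollary}

For $s=1$, the first statement improves Theorems 3, 4 and 6 of \cite{Gha23} (in the numbering of the arXiv version). The last statement proves Conjectures 2 and 5 there. Here we read ``bit complexity $\ell$'' for the output as $O(\ell+\log n)$ bits per number; \cite{Gha23} also allows a constant factor when it takes square roots. Conjecture 5 asks only for time $\Otil(n^{\omega/2}\ell)$. We do not treat the finite field variants mentioned in that paper.

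One can also prescribe the rank instead of the tolerance. Let $\opt_k(\mM)$ be the least operator norm distance from $\mM$ to a matrix of rank at most $k$.

\begin{corollary}
\label{cor:rank}
Let $\mM$ be as in Corollary~\ref{cor:conj}, let $0\le k\le n$, and let $\gamma\le1$ be a power of two. In deterministic time $\Otil(ms^\omega\ell)$, independently of $k$, one can compute representations with bit complexity $O(\lb)$ of $\mB$ and $\mC$ such that $\cols(\mB)+\cols(\mC)\le k$ and
\[
\norm{\mM-(\mB\mB^*-\mC\mC^*)}\le(1+\gamma)\max\{\opt_k(\mM),2^{-\ell}\}.
\]
\end{corollary}

The algorithm has three steps. A rational filter first moves the eigenvalues in $[-\epsilon,\epsilon]$ very close to zero. We then select a principal submatrix that captures the filtered matrix and has no surplus eigenvalues of either sign. Finally, we factor this submatrix by elimination, after a small shift that keeps all pivots away from zero.

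The selection is the main difficulty. It may involve $\Omega(n)$ indices, so we cannot afford even one matrix-vector product per index. We make it by running two eliminations side by side and deciding each index from one comparison of their pivots.

\section{Motivation and Related Work}
\label{sec:related}

Ghadiri's conjectures come from block Krylov methods for sparse linear systems, where a factorization $\mB\mB^*$ of the inverse of a block Hankel matrix avoids cancellation between large terms \cite[Section 3.1]{Gha23}. This is our reason for tracking the block size. He also points out that a factorization $\mB\mB^*$ of a Hankel matrix writes the associated univariate polynomial as a sum of squares, with one square for each column.

\subsection{Fast Algorithms for Structured Matrices}

\paragraph{Recursive elimination.}
Morf \cite{Mor80} and Bitmead and Anderson \cite{BA80} inverted Toeplitz-like matrices with nonzero leading minors in nearly linear arithmetic time, by recursing on Schur complements. Pan \cite{Pan01} gives a unified account, which covers Cauchy-like matrices and exact rank computation by random preconditioning. Khichane and Neiger \cite{KN26} give deterministic algorithms for structured linear systems and nullspaces. These bounds count field operations.

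Peng and Vempala \cite{PV21} analyzed the recursion in fixed-point arithmetic. They obtained a block Hankel solver whose cost is nearly linear in $m$ and in the precision, under lower bounds on the singular values of corner submatrices. An analysis that loses a power of the condition number at each level was given earlier for dense inversion by Demmel, Dumitriu and Holtz \cite{DDH07}.

Section~\ref{sec:elim} is a version of this recursion. It uses the conversion of Toeplitz-plus-Hankel matrices to Cauchy-like form by trigonometric transforms \cite{GKO95}, and it stores the diagonal separately, as for the Trummer-like matrices in \cite{Pol10}. We do not claim these ideas. In exact arithmetic the classical recursion already contains an implicit Cholesky factor of a positive definite input, so for a factor $\mB$ with $n$ columns the issue is control of precision. Elimination alone does not give the column bounds of Theorem~\ref{thm:main}, and it can break down on indefinite input.

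\paragraph{Hierarchical matrices.}
After a Fourier transform, the off-diagonal blocks of a Toeplitz matrix have numerical rank $r=O(\ell\log n)$ at relative accuracy $2^{-\ell}$; see \cite{BKW25}. For matrices with such low-rank blocks there are fast symmetric factorizations in the positive definite case \cite{AOS14}, and eigendecompositions in $O(r^2n\log n+rn\log^2n)$ operations \cite{VXCB16}. The latter bound is nearly linear when $\ell$ is polylogarithmic. In general it amounts to $\Otil(n\ell^2)$ operations on numbers of at least $\ell$ bits. The distinction is essential for the second conjecture, whose hypotheses force $\ell=\Omega(n)$ by \cite{Bec00}.

\paragraph{Low-rank approximation of Hankel matrices.}
For a positive semidefinite Hankel matrix, Kapralov, Musco and Sheth \cite{KMS25} compute a Hankel approximation with rank $O(\log n\log(1/\epsilon))$ and relative Frobenius error $\epsilon$. Their algorithm is randomized and takes time polynomial in $\log n$ and $\log(1/\epsilon)$. The two results are incomparable. Theirs is sublinear at moderate accuracy and preserves the Hankel structure, but its output need not be positive semidefinite. Ours is nearly linear in the precision, allows indefinite input, and bounds the rank and inertia in terms of the given matrix.

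\subsection{Column Selection}

Submatrices of locally maximal volume are known to reveal rank \cite{GE96}, and Mehrmann and Poloni \cite{MP12} use a symmetric form of this principle. Deshpande and Rademacher \cite{DR10} select columns by derandomizing volume sampling with conditional expectations. Poulson \cite{Pou20} samples a determinantal point process by an unpivoted elimination in which each diagonal entry is modified when it is reached.

Section~\ref{sec:key} builds on these ideas and can be read as a derandomization of Poulson's sampler. What we add is a potential that is a ratio of two determinants. Its conditional values are given by pivots, so it can be followed inside a superfast elimination.

\section{Recursive Elimination for Cauchy-like Matrices}
\label{sec:elim}

For $j\in[m]$, let $\varphi_j=j\pi/(m+1)$ and $x_j=2\cos\varphi_j$. For $j\ne k$ we have
\begin{equation}
\label{eq:sep}
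\abs{x_j-x_k}=4\abs{\sin\tfrac{\varphi_j+\varphi_k}{2}\,\sin\tfrac{\varphi_j-\varphi_k}{2}}\ge\frac{4}{(m+1)^2}\ge\frac1{m^2}.
\end{equation}
Let $\mQ_m$ be the sine transform, with entries $\sqrt{2/(m+1)}\sin(k\varphi_j)$. Set
\[
\mQ=\mQ_m\otimes\mI_s,\qquad \mX=\diag(x_1,\ldots,x_m)\otimes\mI_s .
\]
The matrix $\mQ$ is real, symmetric and orthogonal.

We organize the indices in a binary tree of intervals with root $[n]$. A node that consists of at least two blocks is \emph{long}, and it is split at a block boundary as evenly as possible. A node inside one block is \emph{short}, and it is split as evenly as possible unless it is a single index. The depth of the tree is at most $h=\lceil\log_2m\rceil+\lceil\log_2s\rceil$. For a node $J$, let $\mX_J$ be the principal submatrix of $\mX$ on $J$. If $J$ is long, $\mE_J$ is the $|J|\times s$ matrix made of stacked copies of $\mI_s$. If $J$ is short, $\mE_J=\mI_{|J|}$.

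\begin{definition}[Description]
Let $\mA$ be a square matrix indexed by a node $J$. A \emph{generator} of $\mA$ is a pair $(\mG,\mF)$ with $\mX_J\mA-\mA\mX_J=\mG\mF^*$, and its \emph{width} is $\cols(\mG)$. If $J$ is long, a \emph{description} of $\mA$ is a triple $(\mG,\mF,\mD)$ of fixed-point matrices, where $(\mG,\mF)$ is a generator and $\mD$ is the block diagonal part of $\mA$. If $J$ is short, a description is the fixed-point matrix $\mA$ itself, with the empty generator.
\end{definition}

All widths below are $\Otil(s)$. If $\mG_j,\mF_j$ denote block rows, then the $(j,k)$ block of $\mA$ is $\mG_j\mF_k^*/(x_j-x_k)$ for $j\ne k$. A triple with block diagonal $\mD$ describes a matrix exactly when $\mG_j\mF_j^*=0$ for all $j$. Descriptions restrict to child nodes, sums are described by concatenating generators and adding the diagonal parts, and $(-\mF,\mG,\mD^*)$ describes $\mA^*$. The entrywise real part of $\mA$ has the real description
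\begin{equation}
\label{eq:real}
\big([\real(\mG)\ \ \imag(\mG)],\ [\real(\mF)\ \ \imag(\mF)],\ \real(\mD)\big).
\end{equation}

The next lemma follows from fast convolution and is proved in Appendix~\ref{sec:app}.

\begin{lemma}
\label{lem:mult}
Let $p\ge\log_2(2n)$, and let a description of $\mA$ on $J$ and a matrix $\mZ$ have bit complexity $p$. Then $\mA\mZ$ and $\mA^*\mZ$ can be computed to within $2^{-p}$ in time $\Otil(|J|s^{\omega-1}p)$ if $\mZ$ has $\Otil(s)$ columns, and in time $\Otil(|J|sp)$ if $\mZ$ is a vector. For $J=[n]$, the same bounds hold for $\mQ\mZ$.
\end{lemma}

Padding $\mZ$ with zeros extends this to submatrices of $\mA$. Rounding a generator destroys the condition $\mG_j\mF_j^*=0$. We restore it exactly, so that every recursive call receives a matrix with exact structure.

\begin{lemma}[Recovery]
\label{lem:recover}
Let $\mA$ on $J$ have a generator $(\mG,\mF)$ of width $w$, with $\norm{\mA},\norm{\mG},\norm{\mF}\le\mu$ and $\mu\ge2n$. Suppose that we are given matrices with bit complexity $O(p)$ that are within $\delta$ of $\mG$, $\mF$ and $\mA\mE_J$, where $2^{-p}\le\delta\le1/(3\mu)$. In time $\Otil(|J|s^{\omega-1}p)$ we can compute a description, with width at most $w+s$ and bit complexity $O(p)$, of a matrix within $\mu^{O(1)}\delta$ of $\mA$. Its generator matrices have norms at most $\norm{\mG}+2n$ and $\norm{\mF}+2n$.
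\end{lemma}
\begin{proof}
If $J$ is short, then $\mA\mE_J=\mA$ and there is nothing to do. Let $J$ be long, and let $\wt\mG,\wt\mF$ be the given approximations. Then $\|\wt\mG\wt\mF^*-\mG\mF^*\|\le3\mu\delta$. Compute exactly the matrix $\mO$ with block rows $\mO_j=-\wt\mF_j\wt\mG_j^*$. Since $\mG_j\mF_j^*=0$, we have $\norm{\mO_j}\le3\mu\delta\le1$.

The pair $([\wt\mG\ \ \mE_J],[\wt\mF\ \ \mO])$ obeys the stated norm bounds, and $\wt\mG_j\wt\mF_j^*+\mO_j^*=0$ for all $j$. It is therefore a generator of a matrix $\mA_0$ with zero diagonal blocks. By \eqref{eq:sep}, each off-diagonal block of $\mA_0$ is within $6m^2\mu\delta$ of the corresponding block of $\mA$. Hence the block rows of $\mA\mE_J-\mA_0\mE_J$ are within $6m^3\mu\delta$ of the diagonal blocks of $\mA$. We approximate these block rows from the given data and Lemma~\ref{lem:mult}, and use them as $\mD$.
\end{proof}

The following notion lets us reason about exact matrices while computing with approximations.

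\begin{definition}[Available matrix]
An $n\times n$ matrix $\mA$ with $\norm{\mA}\le2^{O(\lb)}$ is \emph{available} if we have a deterministic algorithm that, given $q\ge\lb$, computes in time $\Otil(ms^\omega q)$ a description with width $\Otil(s)$ and bit complexity $\Otil(q)$ of a matrix within $2^{-q}$ of $\mA$.
\end{definition}

A diagonal matrix is available if its entries have absolute value at most $2^{O(\lb)}$ and each can be computed to $q$ bits in time $\Otil(q)$. Each operation on available matrices may enlarge the hidden logarithmic factors. We only ever nest these operations to a constant depth.

\begin{lemma}
\label{lem:closure}
If $\mH$ is block Toeplitz-plus-Hankel with bit complexity $\ell$, then $\mQ\mH\mQ$ is available. Sums of $\Otil(1)$ available matrices and products of two available matrices are available.
\end{lemma}
\begin{proof}
Let $\mT$ be the block tridiagonal matrix with zero diagonal blocks and with $\mI_s$ in the adjacent positions. Then $\mQ\mT\mQ=\mX$. For $1<j,k<m$, the $(j,k)$ block of $\mT\mH-\mH\mT$ is
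\[
\mH_{j-1,k}+\mH_{j+1,k}-\mH_{j,k-1}-\mH_{j,k+1}=0 .
\]
So $\mT\mH-\mH\mT$ is supported on two block rows and two block columns, and we can read off a factorization $\mG\mF^*$ of it with width $4s$. Then $(\mQ\mG,\mQ\mF)$ is a generator of $\mQ\mH\mQ$. Since $\mQ\mE_{[n]}=(\mQ_m\mathbf 1)\otimes\mI_s$, multiplying it by $\mH$ takes $O(s^2)$ scalar convolutions of length $O(m)$. We can thus approximate $\mQ\mH\mQ\mE_{[n]}$ and apply Lemma~\ref{lem:recover}.

The claim for sums is immediate. For a product, first replace the factors by described matrices $\mA,\mA'$ that are within $2^{-q-O(\lb)}$ of them, with generators $(\mG,\mF)$ and $(\mG',\mF')$. Then $([\mG\ \ \mA\mG'],[\mA'^*\mF\ \ \mF'])$ is a generator of $\mA\mA'$. Evaluate it and $\mA\mA'\mE_{[n]}$ to $\Otil(q)$ bits, and apply Lemma~\ref{lem:recover}.
\end{proof}

We now turn to elimination. Let all leading principal submatrices of $\mM$ be invertible. For an interval $J=\{a+1,\ldots,b\}$, let $\mM\sch{J}$ be the Schur complement of $\mM_{[a]}$ in $\mM_{[b]}$. Its inverse is the trailing principal submatrix of $\mM_{[b]}^{-1}$. The \emph{pivots} of $\mM$ are $d_k=\mM\sch{\{k\}}=\det\mM_{[k]}/\det\mM_{[k-1]}$. For a node $J$ with children $J_1,J_2$, subscripts $1$ and $2$ refer to this partition, and we set
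\[
\mU_J=\begin{bmatrix}\mI&0\\ \mM\sch{J}_{21}(\mM\sch{J}_{11})^{-1}&\mI\end{bmatrix}.
\]
Let $\mL_t$ be the block diagonal matrix that equals $\mU_J$ on each internal node $J$ of depth $t$, and equals the identity elsewhere. Block elimination shows that $\mL=\mL_0\cdots\mL_{h-1}$ is the unit lower triangular factor of $\mM$. If $\mM$ is Hermitian, then $\mM=\mL\diag(d_1,\ldots,d_n)\mL^*$.

Let $\chi(\mM)$ be the maximum of $\norm{\mM\sch{J}}$ and $\norm{\mM\sch{J}^{-1}}$ over all intervals $J$. A Schur complement of a Schur complement is again a Schur complement, so $\chi(\mM\sch{J})\le\chi(\mM)$.

\begin{fact}
\label{fact:perturb}
Suppose that $\chi(\mM)\le\beta$ and that $\mM$ is perturbed by at most $\delta\le1/(2\beta)$. Then each of $\mM\sch{J}$, $\mM\sch{J}^{-1}$ and $\mU_J$ changes by at most $10\beta^4\delta$.
\end{fact}
\begin{proof}
After the perturbation, each $\mM_{[k]}^{-1}$ has norm at most $2\beta$ and has changed by at most $2\beta^2\delta$. This covers $\mM\sch{J}^{-1}$. Changing one factor at a time, we see that $\mM\sch{J}$ moves by at most $\delta+4\beta^2\delta+4\beta^4\delta+\beta^2\delta$. If $J_1$ ends at index $k$, the lower left block of $\mU_J$ is a submatrix of $\mM_{J_2,[k]}\mM_{[k]}^{-1}$, which moves by at most $2\beta\delta+2\beta^3\delta$.
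\end{proof}

Section~\ref{sec:key} needs an elimination in which the diagonal of the matrix is chosen during the run.

\begin{theorem}
\label{thm:elim}
Let $\mA$ be available, let $\mS=\diag(\sigma_1,\ldots,\sigma_n)$ with $\sigma_k\in\{-1,0,1\}$, and let $\mM=\mA+\mS$. Suppose that $q\ge\lb$, $\norm{\mM}\le2^q$, and $\|\mM_{[k]}^{-1}\|\le2^q$ for all $k$. In time $\Otil(ms^\omega q)$ we can approximate to within $2^{-q}$ all numbers $y_k=d_k-\sigma_k$, all matrices $\mU_J$, and $\mM^{-1}$. The matrices are returned as descriptions with width $\Otil(s)$ and bit complexity $\Otil(q)$. The algorithm reports its approximation to $y_k$ before it reads any of $\sigma_k,\ldots,\sigma_n$.
\end{theorem}

\begin{proof}
\emph{The recursion.} Consider a matrix $\mA^J$ on a node $J$ with children $J_1,J_2$. Let $\mA_{ab}$ be its four blocks, and let $(\mG,\mF)$ be a generator, with rows split in the same way. Define
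\[
\mN_1=(\mA_{11}+\mS_{J_1})^{-1},\quad \mR=\mA_{21}\mN_1,\quad \mA'=\mA_{22}-\mR\mA_{12},\quad \mN_2=(\mA'+\mS_{J_2})^{-1}.
\]
Then
\begin{equation}
\label{eq:blockinv}
\mN:=(\mA^J+\mS_J)^{-1}=
\begin{bmatrix}\mI&-\mN_1\mA_{12}\\0&\mI\end{bmatrix}
\begin{bmatrix}\mN_1&0\\0&\mN_2\end{bmatrix}\mU,
\qquad \mU:=\begin{bmatrix}\mI&0\\-\mR&\mI\end{bmatrix}.
\end{equation}
Since $\mS$ commutes with $\mX$, we have $\mX_{J_1}\mN_1-\mN_1\mX_{J_1}=-\mN_1\mG_1\mF_1^*\mN_1$. Put $\mG'=\mG_2-\mR\mG_1$. Substituting $\mX_{J_a}\mA_{ab}-\mA_{ab}\mX_{J_b}=\mG_a\mF_b^*$ gives
\begin{equation}
\label{eq:gens}
\begin{aligned}
\mX_{J_2}\mR-\mR\mX_{J_1}&=\mG'(\mN_1^*\mF_1)^*,\\
\mX_{J_2}\mA'-\mA'\mX_{J_2}&=\mG'(\mF_2-\mA_{12}^*\mN_1^*\mF_1)^*,\\
\mX_J\mN-\mN\mX_J&=(-\mN\mG)(\mN^*\mF)^*.
\end{aligned}
\end{equation}
These identities give generators of $\mU^{-1}=2\mI-\mU$ (after padding with zeros), of $\mA'$, and of $\mN$, all with the width of $(\mG,\mF)$.

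To \emph{recover} one of these three matrices, we evaluate its generator and its product with $\mE_J$ (with $\mE_{J_2}$ in the case of $\mA'$), and then apply Lemma~\ref{lem:recover}. The evaluation takes $O(1)$ calls to Lemma~\ref{lem:mult}, in which the computed approximations replace $\mN_1$ and $\mN_2$. Each product is computed to within $2^{-p}$ and rounded to $O(p)$ bits, for one precision $p$ fixed below. Algorithm~\ref{alg:elim} states the recursion. It reads the $\sigma_k$ in the required order.

\begin{algorithm}[t]
\textbf{Input:} A node $J$ and a description of a matrix $\mA^J$ on $J$\\
\If{$J=\{k\}$}{
Report the number $\mA^J$ as the approximation to $y_k$, and then read $\sigma_k$\\
\Return $1/(\mA^J+\sigma_k)$, computed to within $2^{-p}$
}
Set $\wt\mN_1=\textsc{Eliminate}(J_1,\mA_{11})$\\
Recover an approximation to $\mU^{-1}$, and report it for $\mU_J$\\
Recover an approximation $\wt\mA'$ to $\mA'$\\
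Set $\wt\mN_2=\textsc{Eliminate}(J_2,\wt\mA')$\\
Recover an approximation $\wt\mN$ to $\mN$, using \eqref{eq:blockinv}\\
\Return $\wt\mN$
\caption{$\textsc{Eliminate}(J,\mA^J)$}
\label{alg:elim}
\end{algorithm}

\emph{Parameters.} The hypotheses give $\chi(\mM)\le\beta:=2^{3q+1}$, and $\beta\ge16n^3$. Let $\delta=\beta^{-6h-7}$. We start the recursion with a description of a matrix within $\delta$ of $\mA$. It has bit complexity $\Otil(q)$, so its generator norms are at most some $\mu_0\ge\beta$ with $\log\mu_0=\Otil(q)$. Set
\[
\mu=\mu_0\beta^{3h+3},\qquad e_t=\mu^{c(h-t+1)}2^{-p},
\]
where $c$ is a large absolute constant. Choose $p=\Otil(q)$ so that $e_0\le\mu^{-2}$ and $p$ exceeds the bit complexity of the initial description. Then $e_0\le\delta$. None of these choices depends on $\mS$.

\emph{Errors within a call.} Say that a call at depth $t$ is \emph{regular} if $\chi(\mA^J+\mS_J)\le\beta+t+1$ and its input generator has norms at most $\mu_0\beta^{3t}$. Note that $\beta+t+1\le2\beta$. The root call is regular by Fact~\ref{fact:perturb}. We claim that a regular call at depth $t$ makes only regular calls, and that every matrix it recovers or returns is within $e_t$ of the exact matrix \emph{defined by its own input}.

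We use induction from the leaves, where the claim is clear. At an internal node, the first recursive call is regular, so $\|\wt\mN_1-\mN_1\|\le e_{t+1}$. Each expression that we evaluate is a sum of $O(1)$ products of $O(1)$ matrices with norm at most $\mu$. By Lemma~\ref{lem:recover}, the first two recovered matrices therefore have error at most $\mu^{O(1)}e_{t+1}$, with an absolute constant in the exponent. This is at most $e_t$ when $c$ is large.

Fact~\ref{fact:perturb} now gives
\[
\chi(\wt\mA'+\mS_{J_2})\le\beta+t+1+10(2\beta)^4e_t\le\beta+t+2.
\]
By \eqref{eq:gens}, the generator norms of $\wt\mA'$ are at most $(1+4\beta^2)\mu_0\beta^{3t}+2n\le\mu_0\beta^{3t+3}$. So the second recursive call is regular, and $\wt\mN_2$ is within $e_{t+1}$ of $(\wt\mA'+\mS_{J_2})^{-1}$. By Fact~\ref{fact:perturb}, it is within $\mu^{O(1)}e_{t+1}$ of $\mN_2$. The last recovery then has error at most $\mu^{O(1)}e_{t+1}\le e_t$. This proves the claim.

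\emph{Errors along a path.} Let $\Delta_t$ be the largest value of $\norm{\mA^J+\mS_J-\mM\sch{J}}$ over the calls at depth $t$. Then $\Delta_0\le\delta$. The claim and Fact~\ref{fact:perturb} give $\Delta_{t+1}\le10\beta^4\Delta_t+\delta$, so $\Delta_t\le\beta^{6t}\delta\le\beta^{-7}$ by induction. Every output is therefore within $10\beta^{-3}+\delta\le2^{-q}$ of its exact value for $\mM$.

\emph{Running time.} If the initial width is $w$, a call at depth $t$ receives width at most $w+ts$ and produces width at most $w+(t+1)s$. Apart from its recursive calls, it takes time $\Otil(|J|s^{\omega-1}p)$. Summing over the $h+1$ levels gives $\Otil(ms^\omega q)$.
\end{proof}

\begin{lemma}
\label{lem:inv}
If $\mA$ is Hermitian and available, and $\norm{\mA^{-1}}\le2^{O(\lb)}$, then $\mA^{-1}$ is available.
\end{lemma}
\begin{proof}
For $\eta>0$, every leading principal submatrix of $\mA+i\eta\mI$ has an inverse with norm at most $1/\eta$. Moreover, $\norm{(\mA+i\eta\mI)^{-1}-\mA^{-1}}\le\eta\norm{\mA^{-1}}^2$. Take a power of two $\eta=2^{-q-O(\lb)}$ for which the right side is at most $2^{-q-1}$. Apply Theorem~\ref{thm:elim} to $\mA+i\eta\mI$, with $\mS=0$ and precision parameter $O(q)$.
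\end{proof}

The working precision in Theorem~\ref{thm:elim} exceeds $q$ by logarithmic factors. The following lemma, proved in Appendix~\ref{sec:app}, removes them from the output.

\begin{lemma}
\label{lem:short}
Let $q\ge\lb$. Suppose that $\mA$ on $J$ has $\norm{\mA}\le2^{O(q)}$ and is given by a description with bit complexity $\Otil(q)$. In time $\Otil(|J|s^{\omega-1}q)$ we can compute a description with bit complexity $O(q)$ of a matrix within $2^{-q}$ of $\mA$. The width grows by at most $s$.
\end{lemma}

\section{Key Inequality for Selecting Columns}
\label{sec:key}

We encode a set of indices by a \emph{sign matrix}, which is a diagonal matrix with diagonal entries $\pm1$. Given a Hermitian matrix $\mY$ with $\norm{\mY}\le1$, we want a sign matrix $\mS$ for which $\mS+\mY$ is well conditioned. To see why, suppose that $\mY=2\mK-\mI$ for an orthogonal projection $\mK$. Then $\mS+\mY$ is invertible exactly when the columns of $\mK$ with sign $+1$ form a basis of its range. The next lemma shows that one comparison of determinants certifies a good choice.

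\begin{lemma}[Key Inequality]
\label{lem:key}
Let $\mY$ be an $n\times n$ Hermitian matrix with $\norm{\mY}<1$, let $\mS$ be a sign matrix, and let $\rho=\frac{n-1}{n+1}$. Then $\det(\mI+\mS\mY)>0$. If in addition
\begin{equation}
\label{eq:test}
\det(\mI+\rho\mS\mY)\le1.1\det(\mI+\mS\mY),
\end{equation}
then $\norm{(\mS+\mY)^{-1}}\le n+\frac12$.
\end{lemma}
\begin{proof}
For $t\in[0,1]$, the number $\det(\mI+t\mS\mY)=\det(\mS)\det(\mS+t\mY)$ is real and nonzero. It equals $1$ at $t=0$, so it is positive throughout. Now define
\[
\mZ=(\mI-\mS\mY)(\mI+\mS\mY)^{-1}=2(\mS+\mY)^{-1}\mS-\mI .
\]
The second formula shows that $\abs{\mZ_{jk}}=\abs{\mZ_{kj}}$ for all $j,k\in[n]$.

For $T\subseteq[n]$, let $\mPi_T$ be the coordinate projection onto $T$, and let $\mS'=(\mI-2\mPi_T)\mS$. Then
\[
(\mI-\mPi_T+\mPi_T\mZ)(\mI+\mS\mY)=\mI+\mS'\mY .
\]
Taking determinants gives $\det\mZ_{T,T}=\det(\mI+\mS'\mY)/\det(\mI+\mS\mY)>0$. Thus every principal minor of $\mZ$ is positive.

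Next, $\mI+\mZ/n=(1+1/n)(\mI+\rho\mS\mY)(\mI+\mS\mY)^{-1}$. By \eqref{eq:test},
\[
\sum_{T\subseteq[n]}n^{-|T|}\det\mZ_{T,T}=\det(\mI+\mZ/n)\le1.1e<3 .
\]
Let $a$ and $b$ be the contributions to this sum from the sets of size one and two. Then $a,b\ge0$ and $a+b\le2$. For $j\ne k$ and $T=\{j,k\}$,
\[
\abs{\mZ_{jk}}^2=\abs{\mZ_{jk}\mZ_{kj}}\le\mZ_{jj}\mZ_{kk}+\det\mZ_{T,T}.
\]
Summing over all entries gives $\norm{\mZ}_\fro^2\le n^2(a^2+2b)\le2n^2(a+b)\le4n^2$. The bound follows because $(\mS+\mY)^{-1}=\frac12(\mZ+\mI)\mS$.
\end{proof}

Both sides of \eqref{eq:test} are products of pivots, so the inequality can be enforced one index at a time.

\begin{theorem}
\label{thm:signs}
Let $\mY$ be Hermitian and available, with $\norm{\mY}\le1$. In deterministic time $\Otil(ms^\omega\ell)$ we can find a sign matrix $\mS$ with $\norm{(\mS+\mY)^{-1}}\le2n$.
\end{theorem}
\begin{proof}
Let $\mY_0=(1-\frac1{8n})\mY$. For every sign matrix $\mS$, all leading principal submatrices of $\mS+\mY_0$ and of $\mS+\rho\mY_0$ have inverses with norm at most $8n$. Hence Theorem~\ref{thm:elim} applies to both matrices, however the signs are chosen. Write their pivots as $\sigma_k+y_k$ and $\sigma_k+y_k'$. The pivots are real and have absolute value at least $1/(8n)$.

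Run the two eliminations in alternation, with accuracy $\zeta=1/(200n^2)$. Once both have reported their $k$th numbers, let $\tilde y_k$ and $\tilde y_k'$ be the real parts of these numbers. Give both runs the sign
\[
\sigma_k=\begin{cases}+1&\text{if }\tilde y_k\ge\tilde y_k',\\-1&\text{otherwise.}\end{cases}
\]
This choice ensures $\sigma_k(y_k'-y_k)\le2\zeta$.

The numbers $1+\sigma_ky_k$ and $1+\sigma_ky_k'$ are the pivots of $\mI+\mS\mY_0$ and $\mI+\rho\mS\mY_0$. They are positive, by the first part of Lemma~\ref{lem:key} applied to leading submatrices. So they are at least $1/(8n)$, and
\[
0<1+\sigma_ky_k'\le(1+\sigma_ky_k)(1+16n\zeta).
\]
Multiplying over $k$ gives \eqref{eq:test} for $\mY_0$, since $(1+16n\zeta)^n\le e^{0.08}<1.1$. By Lemma~\ref{lem:key}, the least singular value of $\mS+\mY_0$ is at least $\frac2{3n}$. That of $\mS+\mY$ is then at least $\frac2{3n}-\frac1{8n}>\frac1{2n}$.
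\end{proof}

\section{Symmetric Factorization of Hankel Matrices}
\label{sec:hankel}

We first find a shift that makes elimination safe for an arbitrary Hermitian matrix. Together with Theorem~\ref{thm:signs}, this gives the column bounds with a polynomial loss in the error. A rational filter then reduces the loss to $1+\gamma$.

\begin{lemma}
\label{lem:shift}
Let $\mA$ be Hermitian and available, and let $\theta$ be a power of two with $\abs{\log\theta}=O(\lb)$. In deterministic time $\Otil(ms^\omega\ell)$ we can find $\xi\in[0,\theta)$, with bit complexity $O(\lb)$, whose distance from every eigenvalue of every $\mA_{[k]}$ is at least $\theta(8n^2)^{-8}$.
\end{lemma}
\begin{proof}
In the sums below, $\lambda$ ranges with multiplicity over the eigenvalues of $\mA_{[1]},\ldots,\mA_{[n]}$. There are at most $n^2$ of them. Let $\psi(u)=1/(1+u^2)$, and for $\eta>0$ define
\[
\Psi(\xi,\eta)=\sum_\lambda\psi\Big(\frac{\lambda-\xi}{\eta}\Big),\qquad
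\Phi(\xi,\eta)=\sum_\lambda\ln\frac{(\lambda-\xi)^2+4\eta^2}{(\lambda-\xi)^2+\eta^2}.
\]
Since $y\le\ln(1+3y)\le3y$ on $[0,1]$, we have $\Psi\le\Phi\le3\Psi$. If $d_k(z)$ are the pivots of $\mA-z\mI$, then
\[
\Phi(\xi,\eta)=2\sum_{k=1}^n(n-k+1)\ln\frac{\abs{d_k(\xi+2i\eta)}}{\abs{d_k(\xi+i\eta)}} .
\]
For $\imag(z)\ge\eta$, the leading submatrices of $\mA-z\mI$ have inverses with norm at most $1/\eta$, and so $\abs{d_k(z)}\ge\eta$. Hence, if $\xi$ and $\eta$ have bit complexity $O(\lb)$, two calls to Theorem~\ref{thm:elim} give $\Phi(\xi,\eta)$ to within $1/16$.

We claim that for every real $u$,
\begin{equation}
\label{eq:avg}
\sum_{j=0}^{255}\psi(256u-j)\le25\,\psi(u).
\end{equation}
If $\abs u\le2$, the left side is at most $\max\psi+\int_\R\psi=1+\pi<5$, while $\psi(u)\ge1/5$. If $\abs u>2$, then $\abs{256u-j}\ge128\abs u$, so the left side is at most $1/(64u^2)\le\psi(u)$.

Let $\eta_t=\theta\cdot256^{-t}$ and $\xi_0=0$. Among the points $\xi_t+j\eta_{t+1}$ with $0\le j\le255$, let $\xi_{t+1}$ be one that minimizes the computed value of $\Phi(\cdot,\eta_{t+1})$. By \eqref{eq:avg}, the average of $\Psi(\cdot,\eta_{t+1})$ over these points is at most $\frac{25}{256}\Psi(\xi_t,\eta_t)$. Therefore
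\[
\Psi(\xi_{t+1},\eta_{t+1})\le\tfrac{75}{256}\Psi(\xi_t,\eta_t)+\tfrac18\le\tfrac12\Psi(\xi_t,\eta_t)+\tfrac18 .
\]
For $t=\lceil\log_2(4n^2)\rceil$ this gives $\Psi(\xi_t,\eta_t)\le n^22^{-t}+\frac14\le\frac12$. Every term of the sum is then at most $\frac12$, so $\abs{\lambda-\xi_t}\ge\eta_t\ge\theta(8n^2)^{-8}$ for every $\lambda$. Also $0\le\xi_t<\theta$, and we have evaluated $\Phi$ only $O(\log(2n))$ times.
\end{proof}

\begin{theorem}
\label{thm:coarse}
Let $\mA$ be Hermitian and available, and let $\theta$ be a power of two with $\abs{\log\theta}=O(\lb)$. In deterministic time $\Otil(ms^\omega\ell)$ we can compute representations with bit complexity $O(\lb)$ of $\mB$ and $\mC$ such that
\[
\norm{\mA-(\mB\mB^*-\mC\mC^*)}\le400n^4\theta,\qquad
\cols(\mB)\le\nu_+(\mA,\theta),\qquad\cols(\mC)\le\nu_-(\mA,\theta).
\]
If $\mA$ is real, then so are $\mB$ and $\mC$.
\end{theorem}

\begin{algorithm}[t]
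\textbf{Input:} An available Hermitian matrix $\mA$ and a threshold $\theta$\\
Set $\tau=32n^2\theta$, $\mK=\mA^2(\mA^2+\tau^2\mI)^{-1}$ and $\mY=2\mK-\mI$\\
Find $\mS$ by applying Theorem~\ref{thm:signs} to $\mY$\\
Set $\cI=\{k:\sigma_k=1\}$, $\mPi=(\mI+\mS)/2$ and $\mV=2(\mS+\mY)^{-1}$\\
Find $\xi$ by applying Lemma~\ref{lem:shift} to $\mPi\mA\mPi$, and set $\mM=\mPi\mA\mPi-\xi\mI$\\
Find $\mL_0,\ldots,\mL_{h-1}$ and $\mLam=\diag(d_1,\ldots,d_n)$ for $\mM$ by Theorem~\ref{thm:elim}, with no change to the diagonal\\
Set $\cI_+=\{k\in\cI:d_k>0\}$ and $\cI_-=\{k\in\cI:d_k<0\}$\\
\Return the columns $\cI_+$ of the product \eqref{eq:W} as $\mB$, and its columns $\cI_-$ as $\mC$
\caption{Symmetric Factorization with Few Columns}
\label{alg:factor}
\end{algorithm}

\begin{proof}
We use Algorithm~\ref{alg:factor}, which returns columns of
\begin{equation}
\label{eq:W}
\mW=\mV\,\mL_0\cdots\mL_{h-1}\,\abs{\mLam}^{1/2}.
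\end{equation}
By Lemmas~\ref{lem:closure} and~\ref{lem:inv}, the matrices $\mK$, $\mY$, $\mV$ and $\mM$ are available. We have $0\preceq\mK\preceq\mI$, so $\norm{\mY}\le1$, and $\mV$ is Hermitian with $\norm{\mV}\le4n$. By Lemma~\ref{lem:shift}, $\chi(\mM)\le\beta$ for some $\beta=2^{O(\lb)}$. In particular $\abs{d_k}\ge1/\beta$, so Theorem~\ref{thm:elim} determines $\cI_+$ and $\cI_-$ exactly. We first analyze the exact product \eqref{eq:W} for the computed $\mS$ and $\xi$, and treat rounding at the end.

\emph{The error.} We have $\mV^{-1}=\mPi-(\mI-\mK)$. So the matrix $\mP=\mPi\mV$ satisfies $\mP-\mI=(\mI-\mK)\mV$. Since $\abs\lambda\tau^2/(\lambda^2+\tau^2)\le\tau/2$ for real $\lambda$, we get $\norm{\mA(\mP-\mI)}\le2n\tau$. Hence
\[
\norm{\mP^*\mA\mP-\mA}=\norm{\mP^*\mA(\mP-\mI)+(\mP-\mI)^*\mA}\le(4n+1)2n\tau\le320n^4\theta .
\]
Write $\mM=\mL\mLam\mL^*$. Since $\mS\mM\mS=\mM$, uniqueness of this factorization gives $\mS\mL\mS=\mL$. So $\mL$ commutes with $\mPi$, and
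\[
\mB\mB^*-\mC\mC^*=\mV\mL\mPi\mLam\mL^*\mV=\mV\mPi\mM\mV=\mP^*\mA\mP-\xi\mV\mPi\mV .
\]
The error is therefore at most $320n^4\theta+16n^2\theta\le336n^4\theta$.

\emph{The number of columns.} Let $\vv$ be a unit vector supported on $\cI$. Then $\mK\vv=\mV^{-1}\vv$, so $\norm{\mK\vv}\ge1/(4n)$. With $\abs{\mA}=(\mA^2)^{1/2}$ we have $\mK^2\preceq\mK\preceq\abs{\mA}/(2\tau)$. It follows that
\begin{equation}
\label{eq:energy}
\vv^*\abs{\mA}\vv\ge2\tau\norm{\mK\vv}^2\ge\frac{\tau}{8n^2}=4\theta .
\end{equation}
The principal submatrix of $\mM$ on $\cI$ is $\mA_{\cI,\cI}-\xi\mI$, and it is congruent to $\mLam_{\cI,\cI}$. So there is a subspace of dimension $\abs{\cI_+}$, consisting of vectors supported on $\cI$, on which $\vv^*\mA\vv\ge\xi\norm{\vv}^2\ge-\theta\norm{\vv}^2$.

Suppose that $\abs{\cI_+}>\nu_+(\mA,\theta)$. Then this subspace contains a unit vector $\vv$ in the span of the eigenvectors of $\mA$ with eigenvalue at most $\theta$. For $\lambda\le\theta$ we have $\abs\lambda\le2\theta-\lambda$. Hence $\vv^*\abs{\mA}\vv\le2\theta-\vv^*\mA\vv\le3\theta$, which contradicts \eqref{eq:energy}.

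Similarly, there is a subspace of dimension $\abs{\cI_-}$, supported on $\cI$, on which $\vv^*(-\mA)\vv\ge-\xi\norm{\vv}^2\ge-\theta\norm{\vv}^2$. The same argument for $-\mA$ gives $\abs{\cI_-}\le\nu_-(\mA,\theta)$.

\emph{Rounding.} The nonzero part of column $k$ of $\mL$ is the first column of $\mM\sch{\{k,\ldots,n\}}$ divided by $d_k$. So $\norm{\mL}\le\sqrt n\beta^2$, and $\mL^{-1}=\mLam\mL^*\mM^{-1}$ has norm at most $\sqrt n\beta^4$. The product $\mL_t\cdots\mL_{h-1}$ is the block diagonal part of $\mL$ for the partition of $[n]$ at depth $t$. Its inverse is the corresponding part of $\mL^{-1}$. Thus every product of consecutive matrices $\mL_t$ has norm at most $\norm{\mL}\norm{\mL^{-1}}$.

It follows that every product of consecutive factors in \eqref{eq:W}, including the empty product, has norm at most some $\beta_1=2^{O(\lb)}$. If each of the $h+2$ factors is changed by at most $\delta$, expanding the product shows that $\mW$ changes by at most $\beta_1((1+\beta_1\delta)^{h+2}-1)$. Some $\delta=2^{-O(\lb)}$ therefore changes $\mB\mB^*-\mC\mC^*$ by at most $\theta$.

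We compute $\mV$, the blocks $\mU_J$, and the numbers $\abs{d_k}^{1/2}$ to within $\delta/2$. We then reduce them to bit complexity $O(\lb)$ by Lemma~\ref{lem:short}, with a further error of at most $\delta/2$. If $\mA$ is real, all the exact factors are real, and passing to real parts by \eqref{eq:real} does not increase the errors. The output consists of these descriptions and the sets $\cI_\pm$, which is $\Otil(ms^2)$ numbers in total. Applying the factors one after another by Lemma~\ref{lem:mult}, with $O((h+1)q)$ bits of working precision, gives the operations in Definition~\ref{def:rep}. Every step above takes time $\Otil(ms^\omega\ell)$.
\end{proof}

Our filter is built from the classical sinc quadrature approximation to the sign function (see \cite{Ste93}). We include the estimates because we need them on the whole real line.

\begin{lemma}
\label{lem:filter}
Let $\epsilon>0$ have bit complexity $\ell$, and let $\delta=2^{-b}\le\gamma/11$ for an integer $b=O(\log(2n/\gamma))$. There is an odd real rational function $f$ such that
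\begin{enumerate}
\item $\abs{x-f(x)}\le(1+3\gamma/4)\epsilon$ for all real $x$;
\item $f(x)\le2\delta\epsilon$ for all $x\le\epsilon$;
\item $f(\mA)$ is available whenever $\mA$ is Hermitian and available.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the odd function
\[
r(y)=\frac{2}{\pi b}\sum_{\abs j\le3b^2}\frac{y\,e^{j/b}}{y^2+e^{2j/b}} .
\]
For $y=e^v$ it equals $\frac1{\pi b}\sum_{\abs j\le3b^2}\sech(j/b-v)$. The Fourier transform of $\sech$ at frequency $t$ is $\pi\sech(\pi t/2)$, so Poisson summation gives
\[
\frac1{\pi b}\sum_{j\in\mathbb Z}\sech(j/b-v)=\sum_{k\in\mathbb Z}\sech(\pi^2bk)e^{-2\pi ikbv}.
\]
This differs from $1$ by at most $4\sum_{k\ge1}e^{-\pi^2bk}\le\delta/2$. If $y\in[\delta,1]$, then $\abs v\le b$, and the terms with $\abs j>3b^2$ contribute at most $\frac4{\pi b}\sum_{k\ge1}e^{-2b-k/b}\le\frac4\pi e^{-2b}\le\delta/2$. Using also $\abs{\sech'}\le\sech$, we obtain
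\begin{equation}
\label{eq:r}
0\le r(y)\le1+\delta\ \text{ and }\ \abs{r'(y)}\le\frac{1+\delta}{y}\ \text{ for }y>0,
\qquad r(y)\ge1-\delta\ \text{ for }y\in[\delta,1].
\end{equation}

Let $\alpha=(1+\gamma/4)\epsilon$ and $\epsilon'=(1+\gamma/2)\epsilon$, and define
\[
y(x)=\frac{x^2-\alpha^2}{x^2+\alpha^2},\qquad g(x)=\frac{r(1)-r(y(x))}{2},\qquad f(x)=x-xg(x).
\]
We have $\abs{y(x)}\ge\big|\abs x-\alpha\big|/(\abs x+\alpha)$. So $y(x)\le-\gamma/9\le-\delta$ for $\abs x\le\epsilon$, and $y(x)\ge\gamma/11\ge\delta$ for $\abs x\ge\epsilon'$. By \eqref{eq:r},
\[
-\delta\le g\le1+\delta\ \text{ on }\R,\qquad \abs{g(x)-1}\le\delta\ \text{ for }\abs x\le\epsilon,\qquad\abs{g(x)}\le\delta\ \text{ for }\abs x\ge\epsilon'.
\]

For the first property we bound $\abs{xg(x)}$. If $\abs x\le\epsilon'$, it is at most $(1+\delta)\epsilon'\le(1+3\gamma/4)\epsilon$. If $\epsilon'\le\abs x\le4\epsilon$, it is at most $4\delta\epsilon\le\epsilon$. If $\abs x>4\epsilon$, then $y(x)\ge0.8$, and $\abs{r'}\le2$ on $[0.8,1]$. In this case $\abs{xg(x)}\le\abs x(1-y(x))\le2\alpha^2/\abs x\le\epsilon$.

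For the second property, $\abs{f(x)}\le\delta\epsilon$ when $\abs x\le\epsilon$. When $-\epsilon'\le x<-\epsilon$, we have $f(x)\le\delta\abs x\le2\delta\epsilon$. When $x<-\epsilon'$, we have $f(x)<0$.

For the third property, $y(\mA)$ is available by Lemmas~\ref{lem:closure} and~\ref{lem:inv}. So is each of the $6b^2+1=\Otil(1)$ terms of $r(y(\mA))$, because $y(\mA)^2+e^{2j/b}\mI\succeq e^{-6b}\mI$. Summing these terms and multiplying by $\mA$ gives $f(\mA)$.
\end{proof}

We now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mA=\mQ\mH\mQ$. It is Hermitian, has the same eigenvalues as $\mH$, and is available by Lemma~\ref{lem:closure}. Let $\theta$ be the largest power of two not exceeding $\gamma\epsilon/(1600n^4)$, and let $\delta$ be the largest power of two not exceeding $\theta/(2\epsilon)$. Take $f$ from Lemma~\ref{lem:filter}, and apply Theorem~\ref{thm:coarse} to $f(\mA)$ and $\theta$. This gives $\mB_0$ and $\mC_0$ with
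\[
\norm{\mA-(\mB_0\mB_0^*-\mC_0\mC_0^*)}\le\norm{\mA-f(\mA)}+400n^4\theta\le(1+\gamma)\epsilon .
\]
Since $2\delta\epsilon\le\theta$, the inequality $f(x)>\theta$ implies $x>\epsilon$. Since $f$ is odd, $f(x)<-\theta$ implies $x<-\epsilon$. Hence $\nu_\pm(f(\mA),\theta)\le\nu_\pm(\mA,\epsilon)$, which gives the column bounds.

We return $\mB=\mQ\mB_0$ and $\mC=\mQ\mC_0$. The matrix $\mQ$ is real and orthogonal, and Lemma~\ref{lem:mult} applies it within the time allowed by Definition~\ref{def:rep}. If $\mH$ is real, then so is $f(\mA)$, and hence so is the output.
\end{proof}

\section{Symmetric Factorization of Inverses of Hankel Matrices}
\label{sec:inverse}

The exponent $\omega/2$ in \cite{Gha23} arises because the displacement rank doubles at each level of the recursion used there. In Algorithm~\ref{alg:elim} the width grows by only $s$ per level, for any input. The inverse therefore needs no separate algorithm.

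\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
A nonzero entry of $\mH$ has absolute value at least $2^{-\ell}$. So $\norm{\mH}\ge2^{-\ell}$ and $\norm{\mH^{-1}}\le2^{2\ell}$. By Lemmas~\ref{lem:closure} and~\ref{lem:inv}, the Hermitian matrix $\mA=\mQ\mH^{-1}\mQ=(\mQ\mH\mQ)^{-1}$ is available. The proof of Theorem~\ref{thm:main} used only that $\mA$ is Hermitian and available, so it applies with $\mH^{-1}$ in place of $\mH$.
\end{proof}

It remains to derive the two corollaries.

\begin{proof}[Proof of Corollary~\ref{cor:conj}]
Apply Theorem~\ref{thm:main} or Theorem~\ref{thm:inverse} with $\ell'=\ell+2+\lceil\log_2n\rceil$ in place of $\ell$, with $\epsilon=2^{-\ell'}$, and with $\gamma=1$. The Frobenius error is at most $2\epsilon\sqrt n<2^{-\ell}$. Moreover, $\nu_\pm(\mM,\epsilon)\le\nu_\pm(\mM,0)=\nu_\pm(\mH,0)$. If $\mH\succeq0$, then $\nu_-(\mH,0)=0$ and $\nu_+(\mH,0)=\rank(\mH)$.
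\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
We have $\norm{\mM}\le2^{u}$ for $u=2\ell+2+\lceil\log_2n\rceil$. Consider the numbers in $[2^{-\ell},2^u]$ of the form $2^a(1+j\gamma/4)$, with integers $a$ and $0\le j<4/\gamma$. There are $O(\lb/\gamma)$ of them, they have bit complexity $O(\lb)$, and consecutive ones have ratio at most $1+\gamma/4$.

Call such a number $\epsilon$ \emph{successful} if the algorithm of Theorem~\ref{thm:main} or Theorem~\ref{thm:inverse}, run with $\epsilon$ and $\gamma/4$, returns at most $k$ columns in total. Every $\epsilon\ge\opt_k(\mM)$ is successful, because at most $k$ eigenvalues exceed $\opt_k(\mM)$ in absolute value. In particular, $2^u$ is successful.

If $2^{-\ell}$ is successful, return its output. Otherwise, bisection finds with $O(\log(\lb/\gamma))$ runs an unsuccessful $\epsilon_1$ whose successor $\epsilon_2$ is successful. This does not require success to be monotone. Then $\epsilon_1<\opt_k(\mM)$, and the output for $\epsilon_2$ has error at most $(1+\gamma/4)^2\epsilon_1\le(1+\gamma)\opt_k(\mM)$.
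\end{proof}

\section{Discussion and Conclusion}
\label{sec:conclusion}

We have shown that a Hermitian block Hankel matrix, and its inverse when $\kappa(\mH)\le2^\ell$, can be factored in deterministic time $\Otil(ms^\omega\ell)$. The error is $(1+\gamma)\epsilon$, and the factors have no more columns than error $\epsilon$ requires. The two conjectures of \cite{Gha23} over the reals are the positive definite case with $s=1$.

Two limitations remain. First, our factors are implicit. Writing them out from the representation takes time $\Otil(n^2s^{\omega-2}\ell)$, which is $\Otil(n^2\ell)$ when $s$ is polylogarithmic. The applications to batches of sparse linear systems and to linear programming outlined in \cite{Gha23} charge $\Otil(n^2\ell)$ for this step with large $s$. We have not proved that bound, so we do not claim those applications.

Second, if $\mC$ is empty, then $\norm{\mB}^2$ exceeds the norm of the factored matrix by at most the error. For indefinite input we only prove $\norm{\mB},\norm{\mC}\le2^{O(\lb)}$. It would be interesting to obtain the same column bounds and running time with $\norm{\mB}^2+\norm{\mC}^2\le n^{O(1)}(\norm{\mH}+\epsilon)$.

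\appendix
\section{Omitted Proofs}
\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
For short $J$ this is a dense product, which we split into products of $|J|\times|J|$ matrices. Let $J$ be long, with $a=|J|/s$ blocks. Block row $j$ of $\mA\mZ$ is
\[
\mD_j\mZ_j+\mG_j\sum_{k\ne j}\frac{\mF_k^*\mZ_k}{x_j-x_k}.
\]
The products by $\mD_j$, $\mG_j$ and $\mF_k^*$ take time $\Otil(as^\omega p)$ in total, or $\Otil(as^2p)$ if $\mZ$ is a vector. The sums amount to multiplying $\Otil(s^2)$ vectors, or $\Otil(s)$ vectors if $\mZ$ is a vector, by the $a\times a$ matrix with zero diagonal and off-diagonal entries
\[
\frac1{x_j-x_k}=\frac1{4\sin\varphi_k}\Big(\cot\frac{\varphi_j+\varphi_k}2-\cot\frac{\varphi_j-\varphi_k}2\Big).
\]
Up to a scaling of its columns, this matrix is the sum of a Hankel, a Toeplitz and a diagonal matrix. All the numbers involved are bounded by $m^{O(1)}$, so it suffices to round them to $O(p)$ bits. A convolution of length $O(a)$ with $O(p)$-bit entries is computed exactly by packing the entries into integers of $O(ap)$ bits and multiplying these. This takes time $\Otil(ap)$ and proves the bounds for $\mA$. The description $(-\mF,\mG,\mD^*)$ gives them for $\mA^*$.

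For $\mQ$, let $z=e^{i\pi/(2m+2)}$. Then $e^{\pm ik\varphi_j}=z^{\pm j^2}z^{\mp(j-k)^2}z^{\pm k^2}$ (Bluestein's identity). So $\mQ_m$ is a linear combination of two Toeplitz matrices with scaled rows and columns, and it can be applied to a vector in time $\Otil(mp)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
For short $J$, round the entries. For long $J$, let $(\mG,\mF)$ be the given generator, with width $w$. We replace it by a generator with small norms. Choose a power of two $\eta\le1/(1+\norm{\mF})$ with $\log(1/\eta)=\Otil(q)$, and let $\mR\mR^*$ be the Cholesky factorization of $\mG^*\mG+\eta^2\mI$. Put $\widehat\mG=\mG(\mR^*)^{-1}$ and $\widehat\mF=\mF\mR$. Then $\widehat\mG\widehat\mF^*=\mG\mF^*$ and $\|\widehat\mG\|\le1$. Since $\norm{\mX}\le2$,
\[
\|\widehat\mF\|^2=\norm{\mF(\mG^*\mG+\eta^2\mI)\mF^*}\le\norm{\mG\mF^*}^2+1\le16\norm{\mA}^2+1 .
\]

The explicit $w\times w$ matrix $\mG^*\mG+\eta^2\mI$ has its eigenvalues between $2^{-\Otil(q)}$ and $2^{\Otil(q)}$, and so do its leading submatrices. Apply Theorem~\ref{thm:elim} to it as a single block of size $w$. Multiplying out the $O(\log(2w))$ factors gives $\mR$, and then $(\mR^*)^{-1}=(\mG^*\mG+\eta^2\mI)^{-1}\mR$, to any prescribed accuracy $2^{-\Otil(q)}$ in time $\Otil(w^\omega q)$.

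We can therefore approximate $\widehat\mG$, $\widehat\mF$ and $\mA\mE_J$ to any accuracy $2^{-O(q)}$ in the stated time. All three have norm at most $2^{O(q)}$, so the approximations can be rounded to bit complexity $O(q)$. Lemma~\ref{lem:recover}, with $\mu=2^{O(q)}$ and $p=O(q)$, gives the required description.
\end{proof}

\end{document}
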